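# How Much Statistical Evidence Can Survive Multiplicative Censoring in a GARCH-Type Scale Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the model $Z=UY$, where $Y$ is a sample of $n$ positive variables and $U$ is a vector of multipliers independent of $Y$. We test the law of $Y$ against that of $\alpha Y$ for a fixed $\alpha>1$. For i.i.d. uniform multipliers and any joint law of $Y$, the expected true evidences $A$ of $Y$ and $D$ of $Z$ satisfy
$$A\ge \frac{D(a^2+D)}{a^2(1+D)},\qquad a=\frac{\alpha^n-1}{\alpha^n+1}.$$
We find all cases of equality and show that this inequality describes the closure of the range of $(A,D)$. When $\log U$ has any log-concave density, we find the least upper bound, in Blackwell's order, of the censored experiments compatible with a given uncensored one. For i.i.d. samples of every size, this gives the exact supremum of the retained evidence in terms of the power function of one uncensored observation.

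**Keywords:** Statistical Evidence; Multiplicative Censoring; GARCH-Type Model; Comparison of Experiments; Triangular Discrimination

## 1. Introduction

Let $Y=(Y_1,\dots,Y_n)$ be a positive sample, of which we observe only
$$Z_i=U_iY_i,\qquad i=1,\dots,n. \tag{1}$$
For uniform $U_i$ this is the multiplicative censoring model of [1]. The law of $Y$ is known up to a scale parameter $\theta$, and we consider the Test
$$H_1:\theta=\theta_1,\qquad H_2:\theta=\alpha\theta_1\quad(\alpha>1). \tag{2}$$

Abbaszadeh and Emadi [2] measured the cost of censoring in this test by the ratio
$$\gamma=\frac{\boldsymbol{abc}_{cen}}{\boldsymbol{abc}_{ncen}}, \tag{3}$$
where $\boldsymbol{abc}$ is the expected true evidence of [3], computed from $Z$ in the numerator and from $Y$ in the denominator. For i.i.d. gamma data of shape 2, their simulations give values between $0.51$ and $1$. This raises the question of how much of that behavior is due to the gamma law. *Given the evidence in the uncensored data, how much can survive, and for which laws?*

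We answer this for every fixed $n$ and $\alpha$, with no smoothness assumption on $Y$. Theorem 3.1 gives a closed form for uniform multipliers and arbitrarily dependent samples. Its extremal laws live on a geometric progression. Theorem 3.2 treats all log-concave multipliers and all power functions at once, and Corollary 3.1 specializes it to i.i.d. samples. In particular, the gamma law of [2] is not optimal for any $n$ or $\alpha$.

The data processing inequality gives $\gamma\le1$. The closest work we know on the model itself is [4], which compares the Fisher informations for scale of $Y$ and $UY$ and finds the second smaller. Stam's inequality [5] adds nothing for uniform $U$, since $\log U$ has infinite Fisher information. Nonlinear data processing inequalities for additive noise under moment constraints can be found in [6]. For log-concave location families, comparisons that are preserved by log-concave noise follow from [7,8]. These concern all shifts at once, whereas here one shift is fixed and the law of $Y$ is arbitrary.

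Several tools are borrowed. Writing a score as a conditional expectation goes back to [5,9], and our free weight depending on the noise is in the spirit of [10]. Iterating a power function is the group privacy argument of [11]. Lemma 3.2 is the canonical noise construction of [12], without its symmetry assumption. The use of a single sign change is classical, see [7,8].

Section 2 contains the assumptions and some facts on experiments. The results are stated in Section 3 and applied in Section 4. All proofs of the results of Section 3 are in Section 5.

## 2. Assumptions and Experiments

### 2.1. Assumptions

Operations on vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $(0,y]=\prod_i(0,y_i]$. We always assume (A1), and we state where (A2) or (A3) is used.

- **(A1)** $U$ and $Y$ are independent random vectors in $(0,\infty)^n$. The uncensored sample is distributed as $Y$ under $H_1$ and as $\alpha Y$ under $H_2$.
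- **(A2)** $U_1,\dots,U_n$ are i.i.d. uniform on $(0,1)$.
- **(A3)** $\log U$ has a log-concave density on $\mathbb R^n$.

The joint law of $Y$ is arbitrary, so weighted densities and dependent samples are allowed. Assumption (A1) holds in the evidential part of [2] and in stochastic volatility models without leverage. It excludes feedback from past multipliers to $Y$.

Assumption (A3) holds for independent coordinates that are uniform, products of uniforms, gamma, lognormal, or absolute values of centered normal or Student variables.

We shall decompose the multiplier as
$$U=\alpha^{-N}V,\qquad N=N(U)=\big\lfloor-\log_\alpha\max_iU_i\big\rfloor . \tag{4}$$
Under (A2), $N$ and $V$ are independent, and
$$\mathbb P(N=k)=(1-q)q^k\quad(k\ge0),\qquad q=\alpha^{-n}. \tag{5}$$

### 2.2. Evidence and Power Functions

An experiment is a pair $\mathcal E=(P,Q)$ of laws on a standard Borel space, corresponding to $H_1$ and $H_2$. We write $\mathcal E(Y)$ for the laws of $Y$ and $\alpha Y$. Put
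$$M=(P+Q)/2,\qquad Q=(1+\tau)M,\qquad P=(1-\tau)M,$$
so that $|\tau|\le1$ and $\int\tau\,\mathrm dM=0$. The support criterion used in [2] is $\eta=\lambda/(1+\lambda)=(1-\tau)/2$, where $\lambda$ is the likelihood ratio. Therefore
$$\boldsymbol{abc}(\mathcal E)=E_1(\eta)-E_2(\eta)=\int\tau^2\,\mathrm dM=1-\int\frac{2\,\mathrm dP\,\mathrm dQ}{\mathrm dP+\mathrm dQ}. \tag{6}$$
This is half of the triangular discrimination. The function $2xy/(x+y)$ has partial derivatives in $[0,2]$, so $\boldsymbol{abc}$ is Lipschitz in total variation.

For tests $0\le\varphi\le1$ and $\ell\ge0$, set
$$T_{\mathcal E}(u)=\sup\Big\{\int\varphi\,\mathrm dQ:\int\varphi\,\mathrm dP\le u\Big\},\qquad c_{\mathcal E}(\ell)=\sup_\varphi\int\varphi\,\mathrm d(Q-\ell P).$$
Then
$$c_{\mathcal E}(\ell)=\max_u\{T_{\mathcal E}(u)-\ell u\}=\int\big(1-\ell+(1+\ell)\tau\big)_+\mathrm dM .$$
Thus $T_{\mathcal E}$ and $c_{\mathcal E}$ determine each other. Pointwise convergence of $c_{\mathcal E}$ is equivalent to convergence of the law of $\tau$ under $M$, and this is what we mean by convergence of experiments.

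We write $\mathcal E\preceq\mathcal F$ if $T_{\mathcal E}\le T_{\mathcal F}$, or equivalently $c_{\mathcal E}\le c_{\mathcal F}$. By Blackwell's theorem [13,14], this holds if and only if $\mathcal E$ is the image of $\mathcal F$ under a Markov kernel. Hence $\preceq$ is preserved by products, and $\boldsymbol{abc}$ is monotone for it.

Let $\mathcal T$ be the set of continuous concave nondecreasing maps $T:[0,1]\to[0,1]$ with $T(u)>u$ on $(0,1)$. The laws of $Y$ and $\alpha Y$ always differ, so $T_{\mathcal E(Y)}\in\mathcal T$. For $T\in\mathcal T$ we put $S(v)=\min\{u:T(u)\ge v\}$. This function is continuous and nondecreasing, with $S(v)<v$ on $(0,1)$.

## 3. Extremal Laws and Results

### 3.1. Uniform Multipliers

Let $(P,Q)=\mathcal E(Y)$ and $(P',Q')=\mathcal E(Z)$, with mixtures $M$ and $M'$. We abbreviate
$$A=\boldsymbol{abc}_{ncen},\qquad D=\boldsymbol{abc}_{cen},\qquad a=\frac{1-q}{1+q}=\frac{\alpha^n-1}{\alpha^n+1}.$$
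Let $\tilde Y\sim M$ be independent of $U$, so that $\tilde Z=U\tilde Y\sim M'$. For $p\in[0,1)$ put
$$\omega_p=\frac{\mathrm d(Q-qpP)}{\mathrm dM}=(1-qp)+(1+qp)\tau .$$
We use the convention $0^0=1$.

**Lemma 3.1** *Under* (A2), *for every* $p\in[0,1)$,
$$\frac{\mathrm d(Q'-qP')}{\mathrm dM'}(\tilde Z)=\mathbb E\big(p^N\omega_p(\tilde Y)\mid\tilde Z\big)\quad\text{a.s.}$$

**Proposition 3.1** *Under* (A2), *for every* $p\in[0,1)$,
$$(1-q)^2+(1+q)^2D\le\frac{1-q}{1-qp^2}\Big((1-qp)^2+(1+qp)^2A\Big). \tag{7}$$
*Equality holds if and only if* $p^N\omega_p(\tilde Y)$ *is a.s. a function of* $\tilde Z$.

For $p\in[0,1)$, let $K_p$ be a random variable on $\{0,1,2,\dots\}$ with
$$\mathbb P(K_p=k)\ \propto\ \prod_{j=1}^k\frac{qp+p^j}{1-p^j}. \tag{8}$$
These weights are summable because the factors tend to $qp<1$. Note that $K_0=0$.

**Theorem 3.1 (Exact range of the evidence)** *Assume* (A1) *and* (A2), *and fix* $n\ge1$ *and* $\alpha>1$.

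- *For every joint law of* $Y$, *we have* $0<D\le a$ *and*
$$A\ge\frac{D(a^2+D)}{a^2(1+D)}. \tag{9}$$
*Equivalently,*
$$\gamma\le\frac{2a}{a(1-A)+\sqrt{a^2(1-A)^2+4A}}. \tag{10}$$
- *Equality holds if and only if* $Y$ *is distributed as* $\alpha^{-K_p}y$ *for some* $p\in[0,1)$ *and some fixed* $y\in(0,\infty)^n$. *In that case, with* $b=(1-p)/(1+p)$,
$$D=ab,\qquad A=\frac{b(a+b)}{1+ab}. \tag{11}$$
- *As the joint law of* $Y$ *varies, the closure of the set of pairs* $(A,D)$ *is the set of all points of* $[0,1]^2$ *satisfying Equation* (9).

For $n\ge2$ and $p>0$ the extremal samples are dependent. The next subsection also covers independent samples.

### 3.2. Log-Concave Multipliers

We now prescribe the whole uncensored power function.

**Lemma 3.2** *Let* $T\in\mathcal T$. *There is a continuous distribution function* $F$ *on* $\mathbb R$ *such that*
$$F(x+1)=T(F(x))\ \text{ if }F(x)>0,\qquad F(x)=S(F(x+1))\ \text{ if }F(x+1)<1. \tag{12}$$
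*If* $X$ *has any such distribution function, the experiment formed by the laws of* $X$ *and* $X-1$ *has power function* $T$.

A probability sequence $(\pi_k)_{k\in\mathbb Z}$ is called log-concave if its support is an interval and $\pi_k^2\ge\pi_{k-1}\pi_{k+1}$ for all $k$.

**Proposition 3.2** *Let* $T\in\mathcal T$, *let* $F$ *be as in Lemma* 3.2, *and suppose that* $T_{\mathcal E(Y)}\le T$. *Let* $N'$ *be independent of* $Y$, *with a log-concave law* $(\pi_k)$. *Then, for all* $\ell\ge0$,
$$c_{\mathcal E(\alpha^{-N'}Y)}(\ell)\le\sup_{x\in\mathbb R}\sum_k\pi_k\big(F(x+1-k)-\ell F(x-k)\big). \tag{13}$$
*Equality holds for* $Y=\alpha^{-X}\mathbf 1$ *with* $X\sim F$.

Take $X\sim F$ independent of $U$, and let $N,V$ be as in Equation (4). We define
$$\mathcal E^T=\big(\text{law of }(V,X+N),\ \text{law of }(V,X+N-1)\big).$$

**Theorem 3.2 (Most informative censored experiment)** *Assume* (A1) *and* (A3), *and fix* $n\ge1$, $\alpha>1$ *and* $T\in\mathcal T$.

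- *If* $T_{\mathcal E(Y)}\le T$, *then* $\mathcal E(UY)\preceq\mathcal E^T$.
- *There are random vectors* $Y^{(j)}$ *with* $T_{\mathcal E(Y^{(j)})}=T$ *for every* $j$ *and* $\mathcal E(UY^{(j)})\to\mathcal E^T$.
- *With* $\pi_k(V)=\mathbb P(N=k\mid V)$,
$$c_{\mathcal E^T}(\ell)=\mathbb E\sup_{x}\sum_k\pi_k(V)\big(F(x+1-k)-\ell F(x-k)\big). \tag{14}$$
*Under* (A2), *this equals* $1-\ell$ *for* $\ell\le q$, *and for* $\ell>q$ *it equals*
$$(1-q)\max_{0\le v\le1}\Big(v-(\ell-q)\sum_{k\ge0}q^kS^{\circ(k+1)}(v)\Big), \tag{15}$$
*where* $S^{\circ k}$ *is the* $k$-*th iterate of* $S$.

Thus $\mathcal E^T$ is the least upper bound of the possible censored experiments. In particular its power function does not depend on the choice of $F$. One sequence of laws is asymptotically optimal at all significance levels simultaneously.

**Corollary 3.1 (Independent samples)** *Assume* (A1). *Let the* $U_i$ *be i.i.d., with* $\log U_1$ *having a log-concave density. Let* $T\in\mathcal T$, *and let* $\mathcal E^T$ *be built from the single multiplier* $U_1$. *Among i.i.d. samples with* $T_{\mathcal E(Y_1)}=T$, *the value of* $\boldsymbol{abc}_{ncen}$ *is constant, and for every* $n$
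$$\sup\ \boldsymbol{abc}_{cen}=\boldsymbol{abc}\big((\mathcal E^T)^{\otimes n}\big).$$

For i.i.d. samples with $n\ge2$, we do not obtain a closed form for the best bound in terms of the number $A$ alone. Equation (9) remains valid for them under (A2).

## 4. Statistical Evidence

### 4.1. When a Loss Is Unavoidable

Assume (A2). By Equation (9), retaining a fraction $\gamma\ge g$ of the evidence requires
$$g(g-a^2)A\le a^2(1-g).$$
For instance, if $a<1/2$ and $A>2a^2/(1-2a^2)$, then more than half of the evidence is lost, whatever the law of the sample. **Table 1** lists some values of the bound in Equation (10).

**Table 1. Largest possible value of $\gamma$ for uniform multipliers.**

| $A$ | $\alpha^n=1.1$ | $\alpha^n=1.6$ | $\alpha^n=2.1$ | $\alpha^n=4.1$ |
|---|---|---|---|---|
| 0.01 | 0.377 | 0.867 | 0.939 | 0.984 |
| 0.1 | 0.141 | 0.528 | 0.690 | 0.879 |
| 0.5 | 0.066 | 0.301 | 0.443 | 0.695 |
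| 1 | 0.048 | 0.231 | 0.355 | 0.608 |

The bound cannot be improved by requiring, as in [2], a stationary exponentially mixing sequence with bounded densities on $[0,1]$, as long as the constants in these requirements are free. To see this, let
$$Y_0=\alpha^{-K_p}e^{-\varepsilon W},\qquad 0<\varepsilon<\log\alpha,$$
where $W$ is uniform on $(0,1)$ and independent of $K_p$. Since $qp<1/\alpha$, the density of $Y_0$ is bounded and $\mathbb E(1/Y_0)<\infty$. The latter bounds the density of $U_1Y_0$.

The variable $W$ is ancillary and can be read from the uncensored data. So $Y_0\mathbf 1$ has the value of $A$ in Equation (11), and its censored laws converge in total variation to the extremal ones as $\varepsilon\to0$.

Now take the stationary Markov chain that at each step draws a new copy of $Y_0$ with probability $\delta$ and otherwise stays put. Its $m$-th mixing coefficient is at most $(1-\delta)^m$, and so is that of the censored sequence. Its first $n$ terms are within $n\delta$ of $Y_0\mathbf 1$ in total variation. Letting $\delta,\varepsilon\to0$ gives the claim.

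### 4.2. Examples

**Example 1.** Take the setting of [2], with i.i.d. $Y_i\sim\mathrm{Gamma}(2,1)$ and uniform $U_i$. The $Z_i$ are then exponential. Let $T$ be the power function of $\mathcal E(Y_1)$. The likelihood ratio is strictly monotone, so the distribution function of $-\log_\alpha Y_1$ satisfies Equation (12).

Write $U_i=\alpha^{-N_i}V_i$ as in Equation (4), in dimension one. Then $\mathcal E^T$ is equivalent to $\mathcal E(\alpha^{-N_1}Y_1)$. It is the scale experiment of the density
$$(1-1/\alpha)\,y\sum_{k\ge0}\alpha^ke^{-\alpha^ky},\qquad y>0.$$

The censored likelihood ratio is a strictly monotone function of $\sum_iV_i\alpha^{-N_i}Y_i$, which is not determined by $(\alpha^{-N_i}Y_i)_{i\le n}$. Hence Jensen's inequality is strict, and
$$\boldsymbol{abc}_{cen}<\boldsymbol{abc}\big((\mathcal E^T)^{\otimes n}\big).$$
By Corollary 3.1, for every $n$ and $\alpha$, some i.i.d. sample has the same uncensored power function as the gamma sample and a strictly larger $\gamma$.

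**Example 2.** Assumption (A3) cannot be dropped from Theorem 3.2. Let $n=1$, and let $N$ be uniform on $\{0,2\}$ and independent of $V$, which is uniform on $(1/\alpha,1]$. Let $Y=\alpha^{-K}$ with $K$ uniform on $\{0,1,2,4\}$.

Then $T(u)=\min(1,u+1/2)$, and $X$ can be taken uniform on $[0,2]$. So $X+N$ is uniform on $[0,4]$ and $c_{\mathcal E^T}(1)=1/4$. But $Z$ determines $K+N$, whose masses on $0,\dots,6$ are $(1,1,2,1,2,0,1)/8$. This gives $c_{\mathcal E(Z)}(1)=1/2$.

## 5. Proofs

**Proof of Lemma 3.1.**

Let $L_k$ be the law of $\alpha^{1-k}VY$. By Equation (5),
$$Q'=(1-q)\sum_{k\ge0}q^kL_k,\qquad P'=(1-q)\sum_{k\ge0}q^kL_{k+1}.$$
Hence $Q'-qP'=(1-q)L_0$. For bounded measurable $h$, the definition of $\omega_p$ gives
$$\mathbb E\big(h(\tilde Z)p^N\omega_p(\tilde Y)\big)=(1-q)\sum_{k\ge0}(qp)^k\int h\,\mathrm d(L_k-qpL_{k+1})=(1-q)\int h\,\mathrm dL_0,$$
because the series telescopes. The right side is $\int h\,\mathrm d(Q'-qP')$. This proves Lemma 3.1.

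**Proof of Proposition 3.1.**

By Equation (6) and $\int\tau\,\mathrm dM=0$,
$$\mathbb E\,\omega_p(\tilde Y)^2=(1-qp)^2+(1+qp)^2A.$$
In the same way, the left side of Lemma 3.1 has second moment $(1-q)^2+(1+q)^2D$. The variable $N$ is independent of $\tilde Y$, and $\mathbb Ep^{2N}=(1-q)/(1-qp^2)$. Conditional expectation is an orthogonal projection in $\mathbb L^2$, which gives Equation (7) and its case of equality. This proves Proposition 3.1.

**Proof of Theorem 3.1.**

1\. *The inequality.* We have $D>0$ because $Z$ and $\alpha Z$ have different laws. Taking $p=0$ in Equation (7) and using $A\le1$ gives $D\le a$.

Put $p=(1-b)/(1+b)$ with $b\in(0,1]$, and recall that $q=(1-a)/(1+a)$. Then
$$1-qp=\frac{2(a+b)}{(1+a)(1+b)},\qquad 1+qp=\frac{2(1+ab)}{(1+a)(1+b)},\qquad 1-qp^2=\frac{2(a+2b+ab^2)}{(1+a)(1+b)^2}.$$
So Equation (7) is equivalent to
$$a^2+D\le a\,\frac{(a+b)^2+(1+ab)^2A}{a+2b+ab^2}. \tag{16}$$
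Choose $b=D/a$, so that the left side is $a(a+b)$. Since
$$(a+b)(a+2b+ab^2)-(a+b)^2=b(a+b)(1+ab),$$
Equation (16) becomes $A\ge b(a+b)/(1+ab)$. This is Equation (9). Solving the quadratic inequality for $D$ gives Equation (10).

2\. *The laws in Equation* (8) *give equality.* Let $Y=\alpha^{-K_p}y$. Put $f_k=\mathbb P(K_p=k)$, $f_{-1}=0$ and $y^{[k]}=\alpha^{1-k}y$. Then $Q$ and $P$ give $y^{[k]}$ the masses $f_k$ and $f_{k-1}$. Equation (8) says that
$$f_k(1-p^k)=f_{k-1}(qp+p^k),\qquad k\ge0. \tag{17}$$
At every atom of $M$, this is equivalent to
$$\omega_p(y^{[k]})=\frac{2(f_k-qpf_{k-1})}{f_k+f_{k-1}}=2p^k. \tag{18}$$
If $\tilde Y=y^{[k]}$, then $N+k=N(\tilde Z/y^{[0]})$. Thus $p^N\omega_p(\tilde Y)=2p^{N+k}$ is a function of $\tilde Z$, and Equation (16) is an equality for $b=(1-p)/(1+p)$.

Summing Equation (17) over $k$ gives $\mathbb Ep^{K_p}=(1-qp)/(1+p)$. By Equation (18),
$$A=\int\tau\,\mathrm dQ=\frac{2\,\mathbb Ep^{K_p}-(1-qp)}{1+qp}=\frac{1-p}{1+p}\cdot\frac{1-qp}{1+qp}=\frac{b(a+b)}{1+ab}.$$
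Equality in Equation (16) now gives $D=ab$. This proves Equation (11), and hence equality in Equation (9).

3\. *There are no other cases of equality.* Suppose that Equation (9) is an equality, and let $p$ correspond to $b=D/a$. By Proposition 3.1 and Fubini's theorem, there are a measurable function $\psi$ and a set $B$ with $M(B)=1$ such that, for each $y\in B$,
$$\psi(x)=p^{N(x/y)}\omega_p(y)\quad\text{for Lebesgue-almost every }x\in(0,y]. \tag{19}$$
We use the identity $\{x:N(x/y)\ge j\}=(0,\alpha^{-j}y]$.

Suppose first that $p>0$. Since $\int\omega_p\,\mathrm dM=1-qp>0$, we can fix $y'\in B$ with $\omega_p(y')>0$. Let $y\in B$. Comparing Equation (19) for $y$ and $y'$ on $(0,y\wedge y']$ shows that there is an integer $k$ with
$$\omega_p(y)=p^k\omega_p(y'),\qquad N(x/y')=N(x/y)+k\quad\text{a.e. on }(0,y\wedge y'].$$
For large $j$, the boxes $(0,\alpha^{-j}y]$ and $(0,\alpha^{-j-k}y']$ lie in $(0,y\wedge y']$, so they agree up to a null set. Hence $y=\alpha^{-k}y'$.

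Thus $M$ is carried by a geometric progression, and $\omega_p$ is proportional to $p^k$ on its atoms. Since $\omega_p\le2$, there is a largest atom $y^{[0]}$. We have $P(\{y^{[0]}\})=Q(\{\alpha y^{[0]}\})=0$, so $\omega_p(y^{[0]})=2$.

Put $y^{[k]}=\alpha^{-k}y^{[0]}$ and $f_k=Q(\{y^{[k]}\})$. Equation (18) holds at all atoms, which gives Equation (17) there. At the other points, both sides of Equation (17) vanish. So $Y$ has the stated law.

Suppose now that $p=0$. The set $B_+=\{y\in B:\omega_0(y)>0\}$ has full $Q$-measure. For $y,y'\in B_+$, Equation (19) shows that $\psi>0$ a.e. on $(0,y]\setminus(0,y/\alpha]$, and that $\psi=0$ a.e. on $(0,y'/\alpha]$. Hence $y\wedge(y'/\alpha)\le y/\alpha$, which means $y'\le y$. By symmetry $y=y'$, so $Y$ is constant.

4\. *The range.* By Equation (11), every point of the boundary curve with $0<D\le a$ is attained by some $Y$. Choose $\beta>1$ such that $\alpha$ is not an integer power of $\beta$. Let $Y'$ be obtained by rounding each coordinate of $Y$ down to an integer power of $\beta$.

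The laws of $Y'$ and $\alpha Y'$ are singular, so the uncensored evidence of $Y'$ is $1$. The laws of $UY$ and $UY'$ are within $1-\beta^{-n}$ in total variation.

Consider the mixtures of the laws of $Y$ and $Y'$. Their uncensored evidence is continuous in the mixing weight, so it takes every value in $[A,1]$. Their censored evidence tends to $D$, uniformly in the weight, as $\beta\downarrow1$. Hence the closure of the range contains $[A,1]\times\{D\}$. These segments are dense in the stated region. This proves Theorem 3.1.

**Proof of Lemma 3.2.**

Let $u_*\in[0,1/2)$ solve $T(u_*)=1-u_*$. The function $T$ is strictly increasing where it is below $1$, so $S(1-u_*)=u_*$.

Let $F$ increase linearly from $u_*$ to $1-u_*$ on $[0,1]$. Extend it by $F(x+1)=T(F(x))$ for $x\ge0$ and by $F(x)=S(F(x+1))$ for $x\le0$. The result is continuous and nondecreasing. Its limits are $0$ and $1$, since neither $T$ nor $S$ has a fixed point in $(0,1)$. Equation (12) follows because $S(T(u))=u$ when $T(u)<1$, and $T(S(v))=v$ when $S(v)>0$.

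Now let $F$ be any continuous distribution function satisfying Equation (12). If $F(x)=0$, continuity at the largest zero of $F$ gives $F(x+1)\le T(0)$. So the point $(F(x),F(x+1))$ moves continuously and monotonically from $(0,0)$ to $(1,1)$ along
$$\Gamma=\big(\{0\}\times[0,T(0)]\big)\cup\operatorname{graph}T .$$
By concavity, $v-\ell u$ is first nondecreasing and then nonincreasing along $\Gamma$. Hence the signed measure with distribution function $F(x+1)-\ell F(x)$ is nonnegative on a left half-line and nonpositive on its complement. Its positive part has mass $\max_u\{T(u)-\ell u\}$ for every $\ell\ge0$. This identifies the power function as $T$ and proves Lemma 3.2.

**Proof of Proposition 3.2.**

Let $\varphi$ be a test and put $t_k=\mathbb E\varphi(\alpha^{-k}Y)$. Applied to $\alpha^{-N'}Y$, it gives
$$\text{power}-\ell\cdot\text{size}=\sum_k\pi_k(t_{k-1}-\ell t_k)=\sum_kw_kt_k,\qquad w_k=\pi_{k+1}-\ell\pi_k .$$
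Replacing $\varphi$ by $\varepsilon+(1-2\varepsilon)\varphi$ and letting $\varepsilon\to0$ at the end, we may assume that $0<t_k<1$ for all $k$.

In the experiment $\mathcal E(Y)$, the test $y\mapsto\varphi(\alpha^{-k}y)$ has size $t_k$ and power $t_{k-1}$. Therefore
$$t_{k-1}\le T(t_k),\qquad t_k\ge S(t_{k-1}). \tag{20}$$

By log-concavity, there is $m\in\mathbb Z\cup\{\pm\infty\}$ such that $w_k\ge0$ for $k<m$ and $w_k\le0$ for $k\ge m$. If $m$ is infinite, then $\sum_kw_kt_k\le\max(0,1-\ell)$. The numbers $0$ and $1-\ell$ are the limits of the sum in Equation (13) as $x\to\mp\infty$, so the bound holds.

If $m$ is finite, choose $x$ with $F(x-m)=t_m$ and put $t_k^*=F(x-k)$. We have $t_k^*>0$ for $k\le m$ and $t_k^*<1$ for $k\ge m$. By Equations (12) and (20), induction in both directions from $m$ gives
$$t_k\le T(t_{k+1})\le T(t_{k+1}^*)=t_k^*\qquad(k<m),$$
$$t_k\ge S(t_{k-1})\ge S(t_{k-1}^*)=t_k^*\qquad(k>m).$$
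So $w_k(t_k-t_k^*)\le0$ for every $k$, and
$$\sum_kw_kt_k\le\sum_kw_kt_k^*=\sum_k\pi_k\big(F(x+1-k)-\ell F(x-k)\big).$$
This is Equation (13).

For $Y=\alpha^{-X}\mathbf 1$, the hypothesis holds by Lemma 3.2. The last sum is then attained by the test that rejects $H_1$ when $X+N'\le x$. This proves Proposition 3.2.

**Proof of Theorem 3.2.**

1\. *The upper bound and the formulas.* Let $g$ be the log-concave density of $\nu=-\log_\alpha U$. Then
$$\pi_k(V)\propto g(-\log_\alpha V+k\mathbf 1),$$
so the conditional law of $N$ is a.s. log-concave.

The observation $Z$ is a function of $(V,\alpha^{-N}Y)$. The law of $V$ is the same under both hypotheses. Hence the function $c$ of the experiment that observes this pair is the average over $V$ of the conditional functions $c$.

Proposition 3.2, applied conditionally on $V$, now bounds $c_{\mathcal E(Z)}(\ell)$ by the right side of Equation (14). Its equality statement shows that this right side is $c_{\mathcal E^T}(\ell)$. Thus $\mathcal E(Z)\preceq\mathcal E^T$.

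Under (A2), the sum in Equation (14) is
$$(1-q)\Big(F(x+1)-(\ell-q)\sum_{k\ge0}q^kF(x-k)\Big).$$
For $\ell\le q$, its supremum is the limit $1-\ell$ as $x\to\infty$. For $\ell>q$, put $v=F(x+1)$. We have $F(x-k)\ge S^{\circ(k+1)}(v)$, with equality when $v<1$. Since $F$ takes every value in $(0,1)$ and $S$ is continuous, Equation (15) follows.

2\. *Sharpness.* Let $R=X-\lfloor X\rfloor$. For positive integers $j$ and $L$, put
$$J_j=\lfloor2^jR\rfloor,\qquad Y^{j,L}=\alpha^{-X-LJ_j}\mathbf 1 .$$
Passing from $H_1$ to $H_2$ replaces $X$ by $X-1$ and leaves $R$ and $J_j$ unchanged. The map $X\mapsto X+LJ_j$ is a Borel bijection of $\mathbb R$ that commutes with this shift. By Lemma 3.2, $\mathcal E(Y^{j,L})$ has power function exactly $T$.

The censored observation is equivalent to
$$(X+LJ_j)\mathbf 1+\nu .$$
Divide its first coordinate by $L$ and round to the nearest integer. Under both hypotheses, the result equals $J_j$ with probability tending to one as $L\to\infty$. On that event we recover $(J_j,X\mathbf 1+\nu)$. If $c_j$ denotes the function $c$ of the experiment observing this pair, then
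$$\liminf_{L\to\infty}c_{\mathcal E(UY^{j,L})}(\ell)\ge c_j(\ell). \tag{21}$$

The $\sigma$-algebras generated by $(J_j,X\mathbf 1+\nu)$ increase to the one generated by $(R,X\mathbf 1+\nu)$. By martingale convergence of the densities, $c_j(\ell)$ increases to the corresponding function $c_\infty(\ell)$.

From $(R,X\mathbf 1+\nu)$ we can compute
$$\lfloor X\rfloor\mathbf 1+\nu=(\lfloor X\rfloor+N)\mathbf 1-\log_\alpha V .$$
The smallest coordinate of $-\log_\alpha V$ lies in $[0,1)$, so this vector determines $\lfloor X\rfloor+N$ and $V$. Together with $R$, it determines $(V,X+N)$. Hence $c_\infty\ge c_{\mathcal E^T}$.

By Equation (21) and Step 1, a diagonal choice $L=L_j$ gives
$$c_{\mathcal E(UY^{j,L_j})}(\ell)\to c_{\mathcal E^T}(\ell)$$
for all rational $\ell\ge0$. These functions are $1$-Lipschitz, so the convergence holds for all $\ell\ge0$. This proves Theorem 3.2.

**Proof of Corollary 3.1.**

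Apply Theorem 3.2 in dimension one. Since $\preceq$ is preserved by products, $\boldsymbol{abc}_{ncen}$ depends only on $T$, and
$$\boldsymbol{abc}_{cen}\le\boldsymbol{abc}\big((\mathcal E^T)^{\otimes n}\big).$$
By Equation (6), any experiment $\mathcal E$ satisfies
$$1-\boldsymbol{abc}(\mathcal E^{\otimes n})=\int\frac{2\prod_i(1-\tau_i)\prod_i(1+\tau_i)}{\prod_i(1-\tau_i)+\prod_i(1+\tau_i)}\,\mathrm dM^{\otimes n},$$
with $0/0=0$. The integrand is continuous on $[-1,1]^n$, so this quantity is continuous under convergence of experiments. Samples of i.i.d. copies of $Y^{(j)}$ therefore approach the bound. This proves Corollary 3.1.
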